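\documentclass{article}

\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Sharp Entropy Bounds for the Set of Optimal Controls
of a Steady State Dead Oil Isotherm Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how large the set of globally optimal controls of the planar
steady-state dead oil problem can be, for uniformly elliptic coefficients and
control cost $\frac{\beta}{2}\|f\|_{2q}^{2q}$. For $1/2<q\le1$ this set is
always finite dimensional. For $q>1$ its Kolmogorov $\varepsilon$-entropy is
$O(\varepsilon^{1-q})$ uniformly over bounded sets of targets, and
$o(\varepsilon^{1-q})$ for each target. If the control-to-state map is nonlinear
and $\beta$ is small, both bounds are optimal, and for some bounded target the
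set contains an infinite dimensional torus. Smallness of $\beta$ is not needed
unless the control-to-state map is linear near zero.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%

\section{Introduction}

Let $\Omega\subset\mathbb{R}^2$ be a bounded domain with smooth boundary.
We consider the steady-state dead oil isotherm system
\begin{equation}
\label{P}
\begin{cases}
-\Delta\varphi(u)=\dv\left(g(u)\nabla p\right) & \text{in }\Omega,\\
-\dv\left(d(u)\nabla p\right)=f & \text{in }\Omega,\\
u=p=0 & \text{on }\partial\Omega,
\end{cases}
\end{equation}
a model of two-phase flow in an oil reservoir. The unknowns are the reduced
saturation $u$ and the global pressure $p$, and the control $f$ describes the
distribution of the wells. Given a target $T=(U,P)$, one minimizes
\begin{equation}
\label{J}
J(u,p,f)=\frac12\|u-U\|_2^2+\frac12\|p-P\|_2^2+\frac{\beta}{2}\|f\|_{2q}^{2q},
\qquad \beta>0,
\end{equation}
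subject to \eqref{P}. Sidi Ammi, Malinowska and Torres \cite{SMT} introduced this
problem for $1<q<2$, and studied existence, regularity and necessary optimality
conditions. Time-dependent and discrete versions are treated in
\cite{ST1,ST2,ST3}. We ask how far existence can be improved in the direction of
uniqueness: how large can the set $\mathcal S(T)$ of globally optimal controls be?

Uniqueness is known to fail in other nonlinear tracking problems. Pighin
\cite{Pighin} constructed targets with at least two global minimizers for
semilinear elliptic equations. Christof and Hafemeyer \cite{CH} obtained two
minimizers for general non-affine, weakly continuous control-to-state maps, when
a desired control may be chosen as well. Conditions guaranteeing uniqueness in
semilinear problems are given in \cite{ADH}. We know of no published example of
an unconstrained tracking problem, with a smooth elliptic state equation and a
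strictly convex control cost, whose minimizers form an infinite dimensional set.
Nor do we know of matching upper and lower bounds for the size of such a set.

Let $\mathcal H_\varepsilon(T)$ be the logarithm of the least number of sets of
diameter at most $\varepsilon$ in $L^{2q}(\Omega)$ that cover $\mathcal S(T)$.
For uniformly elliptic coefficients we obtain three results. Firstly,
$\mathcal H_\varepsilon(T)=O(\log(1/\varepsilon))$ if $1/2<q\le1$. If $q>1$, then
$\mathcal H_\varepsilon(T)$ is $O(\varepsilon^{1-q})$ uniformly over bounded sets
of targets, and $o(\varepsilon^{1-q})$ for each fixed target. Secondly, suppose
that $q>1$ and that $d$ and $g/\varphi'$ are not both constant in any
neighbourhood of zero. Then, for every $\Omega$ and $\beta$, neither bound can be
improved, and there is a bounded target for which $\mathcal S(T)$ contains a
homeomorphic copy of every compact metric space. For small $\beta$ it suffices
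that $d$ and $g/\varphi'$ are not both constant on $\mathbb R$; when they are, the
optimal control is unique. Thirdly, under the assumptions of the second result,
$n$ continuous measurements determine an optimal control with a worst-case error
of exact order $n^{-1/(q-1)}$, over a sufficiently large ball of targets in
$L^\infty$. Thus the exponents $q>1$, which include all those of \cite{SMT}, are
exactly the ones for which finite dimensionality can fail.

Several of our tools are borrowed. Superposing rescaled compactly supported
solutions is how Efendiev and Zelik \cite{EZ} and Efendiev and \^Otani \cite{EO}
obtain infinite dimensional attractors of degenerate parabolic equations.
Iterated coverings and determining modes are classical in the same theory; see
Kasyanov \cite{Kas} for recent sharp results of this type. Energy proofs of
compact support for higher order problems go back to Bernis \cite{Bernis}, and
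the remark that a nonradial minimizer can be rotated appears in \cite{Pighin}.
The main new ingredient is a radial target, of bounded amplitude and arbitrarily
small support, that forces the minimizers to be nonradial.

Section~\ref{sec:pre} contains the hypotheses and three auxiliary lemmas. The
upper bounds are proved in Section~\ref{sec:up}, under (H1) and (H2). In
Section~\ref{sec:low} we add the nonlinearity hypothesis (H3), construct the
examples and treat measurements. Section~\ref{sec:con} concludes.

%%%%%%%%%%%%%%%%%%%%%%

\section{Preliminaries}
\label{sec:pre}

Throughout, $q>1/2$ and $r:=2q$. We use the following hypotheses.
\begin{description}
\item[(H1)] $\varphi\in C^2(\mathbb R)$, $g,d\in C^1(\mathbb R)$, and
$0<c_1\le\varphi',g,d\le c_2$ on $\mathbb R$.
\item[(H2)] $T=(U,P)\in L^2(\Omega;\mathbb R^2)$.
\item[(H3)] At least one of the functions $d$ and $g/\varphi'$ is not constant.
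\end{description}
The first hypothesis of \cite{SMT} requires $d$ and $\varphi$ to be bounded, with
derivatives bounded below by a positive constant on all of $\mathbb R$. This
cannot hold literally, so we have replaced it by the ellipticity condition (H1).

We write $\|\cdot\|_\nu$ for the norm of $L^\nu$, $W^2_\nu$ for the second order
Sobolev space, $B_t(x)$ for an open disc, and $B_t=B_t(0)$. Positive constants
$c,C$ may change from line to line. Let $G$ be the inverse of $-\Delta$ with zero
boundary values. For $1<\nu<\infty$ it is bounded from $L^\nu(\Omega)$ to
$W^2_\nu(\Omega)$ \cite[Chapter~9]{GT}, hence compact from $L^\nu(\Omega)$ to
$C(\overline\Omega)$.

\begin{lemma}[\cite{BS}; see also \cite{ET}]
\label{lem:BS}
Let $1<\nu<\infty$. There is $C$ such that, for all $t,\delta>0$, the ball of
radius $t$ in $W^2_\nu(\Omega)$ can be covered by at most $\exp(Ct/\delta)$ sets
of diameter at most $\delta$ in $C(\overline\Omega)$.
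\end{lemma}

\begin{lemma}
\label{lem:int}
If $r>2$ and $w\in W^2_r(B_\delta(y))$, then, with $C=C(r)$,
\[
|w(y)|+\delta|\nabla w(y)|\le C\left(\delta^{2-2/r}\|\Delta w\|_{L^r(B_\delta(y))}
+\delta^{-1}\|w\|_{L^2(B_\delta(y))}\right).
\]
\end{lemma}

\begin{proof}
Scale to $\delta=1$ and write $w=w_1+w_2$, where $w_1$ has zero boundary values
and $w_2$ is harmonic. Then $\|w_1\|_{C^1}\le C\|\Delta w\|_r$ and
$|w_2(y)|+|\nabla w_2(y)|\le C\|w_2\|_2$.
\end{proof}

The state system can be solved by transformations of Kirchhoff type. Put
\[
\Phi(s)=\int_0^s\frac{\varphi'}{g},\qquad K(s)=\int_0^s\frac{\varphi' d}{g},\qquad
\gamma_1(s)=K^{-1}(-s),\qquad \gamma_2=-\Phi\circ\gamma_1 .
\]
Under (H1), $\gamma=(\gamma_1,\gamma_2)$ is a $C^2$ curve with $\gamma(0)=0$ and
\[
\gamma_1'=-\frac{g}{\varphi' d}\circ\gamma_1,\qquad \gamma_2'=\frac1d\circ\gamma_1 .
\]
So $|\gamma_1'|$ and $|\gamma_2'|$ lie between positive constants. Moreover,
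$\gamma''(s)=0$ if and only if $d'$ and $(g/\varphi')'$ both vanish at $\gamma_1(s)$.

\begin{lemma}
\label{lem:red}
Under {\rm(H1)}, for each $f\in L^r(\Omega)$ system \eqref{P} has exactly one weak
solution in $H^1_0(\Omega)^2$, namely $(u,p)=\gamma(Gf)$.
\end{lemma}

\begin{proof}
The first equation reads $\dv\big(g(u)\nabla(\Phi(u)+p)\big)=0$. Testing with
$\Phi(u)+p\in H^1_0(\Omega)$ shows that it is equivalent to $p=-\Phi(u)$. The
second equation then becomes $\Delta K(u)=f$.
\end{proof}

Consequently $\mathcal S(T)$ is the set of minimizers in $L^r(\Omega)$ of
\[
j(f)=\int_\Omega L(x,Gf)\,dx+\frac\beta2\|f\|_r^r,\qquad
L(x,s)=\frac12|\gamma(s)-T(x)|^2 .
\]
This functional is continuous, coercive and sequentially weakly lower
semicontinuous, so $\mathcal S(T)$ is nonempty and closed. If (H3) fails, then
$\gamma$ is linear, $j$ is strictly convex, and $\mathcal S(T)$ is a single point.

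%%%%%%%%%%%%%%%%%%%%%%

\section{Upper Bounds for the Set of Optimal Controls}
\label{sec:up}

We first bound the entropy uniformly in the target, and then improve the bound
for a fixed target.

\subsection{Uniform Estimate}

The first estimate combines the first order optimality condition with
Lemma~\ref{lem:BS}.

\begin{theorem}
\label{thm:up}
Assume {\rm(H1)} and {\rm(H2)}, and let $\|T\|_2\le M$. Then $\mathcal S(T)$ is
compact and, for $0<\varepsilon\le1/2$,
\[
\mathcal H_\varepsilon(T)\le
\begin{cases}
C\log(1/\varepsilon), & 1/2<q\le1,\\
C\varepsilon^{1-q}, & q>1,
\end{cases}
\]
where $C$ depends on $T$ only through $M$. In particular, $\mathcal S(T)$ has
finite box dimension when $q\le1$.
\end{theorem}

\begin{proof}
If $f\in\mathcal S(T)$, then $j(f)\le j(0)$, so $\|f\|_r+\|Gf\|_\infty\le C$. Also,
\begin{equation}
\label{EL}
q\beta\int_\Omega|f|^{r-2}fh+\int_\Omega L_s(x,Gf)\,Gh=0
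\qquad\text{for all }h\in L^r(\Omega).
\end{equation}
We use the auxiliary metric
\[
\dist(f_1,f_2)=\big\||f_1|^{q-1}f_1-|f_2|^{q-1}f_2\big\|_2 .
\]
Let $f_1,f_2\in\mathcal S(T)$ and $h=f_1-f_2$. For $k>0$, the difference quotient
of $\xi\mapsto|\xi|^{k-1}\xi$ between $\xi_1$ and $\xi_2$ is comparable to
$(|\xi_1|+|\xi_2|)^{k-1}$. Hence the three quantities
\begin{equation}
\label{comp}
\dist(f_1,f_2)^2,\quad \int_\Omega(|f_1|+|f_2|)^{r-2}h^2,\quad
\int_\Omega\big(|f_1|^{r-2}f_1-|f_2|^{r-2}f_2\big)h
\end{equation}
are comparable, the integrands being zero where $h=0$. It follows that
\begin{equation}
\label{norm}
\|h\|_r\le C\dist(f_1,f_2)^\lambda,\qquad\lambda=\min\{1,1/q\}.
\end{equation}
For $r\ge2$ this uses $|h|\le|f_1|+|f_2|$. For $r<2$ it uses H\"older's
inequality and the bound on $\|f_1\|_r+\|f_2\|_r$. Subtracting the equations
\eqref{EL} for $f_1$ and $f_2$ gives
\begin{equation}
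\label{diff}
c\dist(f_1,f_2)^2\le-\int_\Omega Q_{12}(Gh)^2,\qquad
Q_{12}=\int_0^1L_{ss}\big(x,G(f_2+\tau h)\big)\,d\tau .
\end{equation}
Since $|Q_{12}|\le C(1+|T|)$, we obtain
\begin{equation}
\label{sup}
\dist(f_1,f_2)\le C\|Gh\|_\infty .
\end{equation}

Consider a subset of $\mathcal S(T)$ of $\dist$-diameter at most $t$. By
\eqref{norm}, its image under $G$ lies in a ball of radius $Ct^\lambda$ in
$W^2_r(\Omega)$. By Lemma~\ref{lem:BS} and \eqref{sup}, the subset splits into at
most $\exp(Ct^{\lambda-1})$ pieces of $\dist$-diameter at most $t/2$.
The whole of $\mathcal S(T)$ has $\dist$-diameter at most some $t_0=t_0(M)$.
After $m$ splittings the pieces have diameter at most $t_m=2^{-m}t_0$, and the
logarithm of their number is at most $C\sum_{k<m}t_k^{\lambda-1}$. This is $Cm$ if
$q\le1$, and at most $Ct_m^{1/q-1}$ if $q>1$. By \eqref{norm}, we may stop at the
first $m$ with $Ct_m^\lambda\le\varepsilon$, which gives both estimates. Being
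closed and totally bounded, $\mathcal S(T)$ is compact.
\end{proof}

\subsection{Estimate for a Fixed Target}

To gain more, we use a second order condition on the set where an optimal control
vanishes, and the convexity of the control cost on its complement.

\begin{theorem}
\label{thm:o}
Assume {\rm(H1)}, {\rm(H2)} and $q>1$. Then
$\varepsilon^{q-1}\mathcal H_\varepsilon(T)\to0$ as $\varepsilon\to0$.
\end{theorem}

\begin{proof}
Fix $\eta\in(0,1)$ and $f_*\in\mathcal S(T)$. The constants $C$ below depend on
neither. Put $E=\{f_*\ne0\}$ and $Q_*=L_{ss}(x,Gf_*)$. If $h\in L^r(\Omega)$
vanishes on $E$, then \eqref{EL} gives
\[
0\le j(f_*+\tau h)-j(f_*)=\frac\beta2|\tau|^r\|h\|_r^r
+\frac{\tau^2}{2}\int_\Omega Q_*(Gh)^2+o(\tau^2).
\]
Since $r>2$, we get $\int_\Omega Q_*(Gh)^2\ge0$. For arbitrary $h$, we apply this
to $h-1_Eh$ and expand the square, to obtain
\[
-\int_\Omega Q_*(Gh)^2\le
C\big(\|Gh\|_\infty\|G(1_Eh)\|_\infty+\|G(1_Eh)\|_\infty^2\big).
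\]
Choose a relatively open neighbourhood $\mathcal N$ of $f_*$ in $\mathcal S(T)$
such that $\|Q_{12}-Q_*\|_1\le\eta^2$ for $f_1,f_2\in\mathcal N$. For such
controls, with $h=f_1-f_2$, \eqref{diff} and Young's inequality yield
\begin{equation}
\label{sup2}
\dist(f_1,f_2)\le C\eta\|Gh\|_\infty+C\eta^{-1}\|G(1_Eh)\|_\infty .
\end{equation}

Suppose that $\dist(f_1,f_2)\le t$, and let $\tau>0$. We use \eqref{comp} where
$|f_1|>\tau$, and H\"older's inequality and \eqref{norm} elsewhere:
\[
\|1_Eh\|_2\le C\tau^{1-q}t+C\big|E\cap\{|f_1|\le\tau\}\big|^{1/2-1/r}t^{1/q}.
\]
The set on the right lies in $\{0<|f_*|\le2\tau\}\cup\{|f_1-f_*|\ge\tau\}$. Its
measure is as small as we wish if we first take $\tau$ small and then shrink
$\mathcal N$. As $q>1$, there is then $t_*>0$ such that
\begin{equation}
\label{small}
\|1_Eh\|_2\le\eta^2t^{1/q}\qquad\text{whenever }
f_1,f_2\in\mathcal N,\ \dist(f_1,f_2)\le t\le t_* .
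\end{equation}

Take a subset of $\mathcal N$ of $\dist$-diameter at most $t\le t_*$. Cover its
image under $G$ by sets of diameter $ct/\eta$ in $C(\overline\Omega)$, and its image
under $f\mapsto G(1_Ef)$ by sets of diameter $c\eta t$. By Lemma~\ref{lem:BS},
\eqref{norm} and \eqref{small}, each covering needs at most
$\exp(C\eta t^{1/q-1})$ sets. For small $c$, the intersections of the preimages
have $\dist$-diameter at most $t/2$, by \eqref{sup2}.

We reach the scale $t_*$ with finitely many pieces as in Theorem~\ref{thm:up}, and
then iterate this improved splitting. It follows that the $\varepsilon$-entropy
of $\mathcal N$ is at most $C\eta\varepsilon^{1-q}+O(1)$ as $\varepsilon\to0$.
Finitely many such neighbourhoods cover $\mathcal S(T)$, so
$\limsup_{\varepsilon\to0}\varepsilon^{q-1}\mathcal H_\varepsilon(T)\le C\eta$.
Finally, let $\eta\to0$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%

\section{Infinite Dimensional Sets of Optimal Controls}
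\label{sec:low}

Our main result shows that both upper bounds for $q>1$ are optimal.

\begin{theorem}
\label{thm:main}
Assume {\rm(H1)}, {\rm(H3)} and $q>1$. There is $\beta_*\in(0,\infty]$ such that,
for each $\beta\in(0,\beta_*)$, the following hold with some
$M,c,\varepsilon_0>0$.
\begin{enumerate}
\item[\rm(i)] For each $\varepsilon\in(0,\varepsilon_0)$ there is a continuous
target $T$ with $\|T\|_\infty\le M$ and
$\mathcal H_\varepsilon(T)\ge c\,\varepsilon^{1-q}$.
\item[\rm(ii)] Let $\omega$ be any positive function with
$\omega(\varepsilon)\to0$ as $\varepsilon\to0$. There is a target $T$, continuous
except at one point and with $\|T\|_\infty\le M$, such that $\mathcal S(T)$
contains a homeomorphic copy of the torus $(S^1)^{\mathbb N}$, and
\[
\mathcal H_\varepsilon(T)\ge\frac{c\,\varepsilon^{1-q}}{|\log\varepsilon|^{6}}
\quad(0<\varepsilon<\varepsilon_0),\qquad
\limsup_{\varepsilon\to0}
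\frac{\mathcal H_\varepsilon(T)}{\omega(\varepsilon)\varepsilon^{1-q}}=\infty .
\]
\end{enumerate}
One can take $\beta_*=\infty$ unless $d$ and $g/\varphi'$ are both constant in
some neighbourhood of zero.
\end{theorem}

In particular, $\beta_*=\infty$ if the coefficients are real analytic, or if
$d'(0)>0$ as in \cite{SMT}. The torus in (ii) contains the Hilbert cube, and
therefore a homeomorphic copy of every compact metric space.

The proof requires three lemmas. We place a radial target in each of many small
disjoint discs, called cells. Lemma~\ref{lem:loc} shows that the cells do not
interact, Lemma~\ref{lem:sym} that each has a circle of minimizers, and
Lemma~\ref{lem:glue} puts them together. The assumptions of
Theorem~\ref{thm:main} are in force throughout this section.

\subsection{Choice of the Profiles}

Let $\psi(t)=\exp(-1/(t(1-t)))$ on $(0,1)$ and $\psi=0$ elsewhere. Put
\[
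\phi(t)=2\psi(3t)-\psi\Big(\frac{3t-1}{2}\Big),\qquad\Psi(t)=\int_{-\infty}^t\phi .
\]
The functions $\phi$, $|\phi|^{r-2}\phi$ and $\Psi$ are smooth and supported in
$[0,1]$. On $(0,1)$ we have $\Psi>0$, and $\phi\ne0$ except at $1/3$. Since $r>2$,
\begin{equation}
\label{mean}
\int|\phi|^{r-2}\phi=\frac{2^{r-1}-2}{3}\int\psi^{r-1}>0 .
\end{equation}

The cells will sit on a plateau at a level $s_0$ where $\gamma''\ne0$. Fix a disc
$\Omega_0=B_{\ell_0}(x_0)$ with $B_{2\ell_0}(x_0)\subset\Omega$, and set
\[
\Theta(x)=c\int_{|x-x_0|^2/\ell_0^2}^\infty\frac{\Psi(t-1)}{t}\,dt,
\]
with $c$ chosen so that $\Theta=1$ on $\Omega_0$. Then
$\Theta\in C_c^\infty(\Omega)$, $0\le\Theta\le1$, and $\Delta\Theta$ is a multiple
of $\phi(|x-x_0|^2/\ell_0^2-1)$. Therefore
\[
z_0:=-q\beta|s_0\Delta\Theta|^{r-2}s_0\Delta\Theta\in C_c^\infty(\Omega),\qquad
\|\Delta z_0\|_\infty=C_\Theta\beta|s_0|^{r-1}.
\]

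For an index $i\in\{1,2\}$ we introduce the remainders
\begin{align*}
D(\xi,h)&=\frac\beta2\big(|\xi+h|^r-|\xi|^r-r|\xi|^{r-2}\xi h\big),\\
R(s,\zeta,t)&=\frac12|\gamma(s+t)-\gamma(s)|^2
+\frac{\zeta}{\gamma_i'(s)}\big(\gamma_i(s+t)-\gamma_i(s)-\gamma_i'(s)t\big).
\end{align*}
The function $D$ is homogeneous of degree $r$ and convex in $h$. The ratio
$D(1,h)/(h^2+|h|^r)$ is positive, with positive limits at $0$ and $\pm\infty$, so
\begin{equation}
\label{D}
D(\xi,h)\ge c\big(|\xi|^{r-2}h^2+|h|^r\big).
\end{equation}
Let $c_0=1/(4c_2^2)$. There are constants $C_S$, nondecreasing in $S$ and
independent of $i$ and $\beta$, such that
\begin{equation}
\label{R}
(2c_0-C_S|\zeta|)t^2\le R(s,\zeta,t)\le(C+C_S|\zeta|)t^2
\qquad(|s|\le S,\ t\in\mathbb R).
\end{equation}
Indeed, $\gamma_2'\ge1/c_2$, and the last bracket in $R$ is estimated by Taylor's
formula for $|t|\le1$ and by the boundedness of $\gamma'$ for $|t|\ge1$.

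We now fix $s_0$ and $i$ so that
\begin{equation}
\label{s0}
\kappa:=\frac{\gamma_i''(s_0)}{\gamma_i'(s_0)}\ne0,\qquad
C_{|s_0|+1}\,C_\Theta\,\beta|s_0|^{r-1}\le c_0 .
\end{equation}
By (H3), this is possible for all $\beta$ below some $\beta_*>0$. If $d$ and
$g/\varphi'$ are not both constant in any neighbourhood of zero, then $|s_0|$ can be
taken arbitrarily small, and \eqref{s0} can be met for every $\beta$. No other
restriction on $\beta$ is used.

For $A\ne0$ and $y=(y_1,y_2)\in\mathbb R^2$ define
\[
F(y)=A\phi(|y|^2),\qquad V(y)=\frac A4\int_{|y|^2}^\infty\frac{\Psi(t)}{t}\,dt,
\qquad Z=q\beta|F|^{r-2}F .
\]
These functions are smooth, radial and supported in $\overline{B_1}$. We have
$-\Delta V=F$, and $F\ne0$ almost everywhere in $B_1$. Fix
$\chi\in C_c^\infty(B_2)$ with $\chi(y)=y_1$ on $B_1$. Integration by parts gives
$\int\chi^2\Delta Z=2\int Z$, which by \eqref{mean} is a positive multiple of
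$|A|^{r-2}A$. We may therefore fix $A$ so that
\begin{equation}
\label{neg}
\int\big(|\gamma'(s_0)|^2+\kappa\Delta Z\big)\chi^2<0 .
\end{equation}

\subsection{The Cell Problem}

Set $a=2/(r-1)$ and $b=4/(r-2)$, so that $b>a$ and $br=2(b+2)$. We consider
scales $\rho\in(0,1]$ with $\rho^{a+2}\|V\|_\infty\le1$. For $\Lambda\ge3$ and
$w\in W^2_r(B_\Lambda)$, put
\begin{gather*}
\mathcal E_\rho(w)=\int_{B_\Lambda}\Big(D(\rho^{a-b}F,-\Delta w)+R_\rho(y,w)\Big)dy,\\
R_\rho(y,t)=\rho^{-2(b+2)}R\big(s_0+\rho^{a+2}V(y),\Delta Z(y),\rho^{b+2}t\big).
\end{gather*}
Let $X$ be the space of those $w\in W^2_r(B_\Lambda)$ that vanish for
$|y|\ge\Lambda-1$. We extend them by zero to $\mathbb R^2$.

\begin{lemma}
\label{lem:loc}
There are $\Lambda\ge3$ and $M_0$, independent of $\rho$, such that the infimum
$m_\rho$ of $\mathcal E_\rho$ over all of $W^2_r(B_\Lambda)$ is attained at some
$w_\rho\in X$, and $\|\Delta w_\rho\|_r^r\le M_0$.
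\end{lemma}

\begin{proof}
All constants in this proof are independent of $\rho$ and $\Lambda$. By \eqref{D}
and \eqref{R}, the integrand of $\mathcal E_\rho$ is at least
$c(|\Delta w|^r+w^2)-C1_{B_1}w^2$. Outside $B_1$ it is at most
$C(|\Delta w|^r+w^2)$. If $\Lambda\ge\delta+1$, Lemma~\ref{lem:int} gives
\[
\int_{B_1}w^2\le C\big(\delta^{4-4/r}\|\Delta w\|_r^2+\delta^{-2}\|w\|_2^2\big).
\]
We take $\delta$ large to absorb the second term, and absorb the first by Young's
inequality, as $r>2$. Thus there is $\Lambda_0\ge3$ such that, for
$\Lambda\ge\Lambda_0$,
\[
\mathcal E_\rho(w)\ge c\big(\|\Delta w\|_r^r+\|w\|_2^2\big)-C .
\]
In particular, for some $M_0>0$,
\begin{equation}
\label{apriori}
\mathcal E_\rho(w)\le0\quad\Longrightarrow\quad\|\Delta w\|_r^r+\|w\|_2^2\le M_0 .
\end{equation}
On $X$ the functional is coercive. It is sequentially weakly lower
semicontinuous, because $D$ is convex in its second argument and $X$ embeds
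compactly in $C(\overline{B_\Lambda})$. So it has a minimizer $w_\rho$ in $X$,
and $\mathcal E_\rho(w_\rho)\le\mathcal E_\rho(0)=0$.

Suppose that $w\in W^2_r(B_\Lambda)$ satisfies
$\mathcal E_\rho(w)<\mathcal E_\rho(w_\rho)$. We show that $w\in X$ if $\Lambda$
is large, which is a contradiction. Put
\[
e(t)=\int_{t<|y|<\Lambda}\big(|\Delta w|^r+w^2\big),\qquad t\ge1 .
\]
By \eqref{apriori}, $e(1)\le M_0$. Let $\delta>0$ and $t+3\delta\le\Lambda-1$.
Take a cutoff $0\le\eta\le1$, equal to $1$ on $B_{t+\delta}$ and to $0$ outside
$B_{t+2\delta}$, with $\delta|\nabla\eta|+\delta^2|\Delta\eta|\le C$. Since
$\eta w\in X$, we have $\mathcal E_\rho(w)<\mathcal E_\rho(\eta w)$. The two
integrands agree on $B_t$, so
\[
e(t)\le C\big(e(t)-e(t+3\delta)\big)
+C\int_{t+\delta<|y|<t+2\delta}\big(\delta^{-2}|w|+\delta^{-1}|\nabla w|\big)^r .
\]
By Lemma~\ref{lem:int}, the last integrand at $y$ is at most
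\[
C\delta^{-2}\int_{B_\delta(y)}|\Delta w|^r
+C\delta^{-3r}e(t)^{q-1}\int_{B_\delta(y)}w^2 .
\]
These discs lie in $\{t<|y|<t+3\delta\}$. Fubini's theorem gives, with a constant
$C_*\ge1$,
\begin{equation}
\label{hole}
e(t)\le C_*\big(1+\delta^{2-3r}e(t)^{q-1}\big)\big(e(t)-e(t+3\delta)\big).
\end{equation}
Define
\[
\theta=1-\frac1{2C_*},\qquad\delta_k=(M_0\theta^k)^{\frac{q-1}{3r-2}},\qquad
t_0=1,\qquad t_{k+1}=t_k+3\delta_k .
\]
The limit $t_\infty$ is finite and independent of $\rho$ and $\Lambda$. Fix
$\Lambda=\max\{\Lambda_0,t_\infty+1\}$. If $e(t_k)\le M_0\theta^k$, then
\eqref{hole} gives $e(t_k)\le2C_*(e(t_k)-e(t_{k+1}))$, that is,
$e(t_{k+1})\le\theta e(t_k)$. By induction $e(t_\infty)=0$, and so $w\in X$.
\end{proof}

From now on $\Lambda$ is fixed. Let $O_\vartheta$ be the rotation by the angle
$\vartheta$. Since the profiles are radial, every $w_\rho\circ O_\vartheta$ also
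minimizes $\mathcal E_\rho$. For small $\rho$ the weight $\rho^{a-b}F$ forces
minimizers to be almost harmonic in $B_1$. A linear function can then lower the
energy, but a radial one cannot.

\begin{lemma}
\label{lem:sym}
There are $\rho_0,c_*>0$ such that, for every $\rho\le\rho_0$, some angle
$\vartheta_\rho$ satisfies
$\|\Delta(w_\rho\circ O_{\vartheta_\rho}-w_\rho)\|_r\ge c_*$.
\end{lemma}

\begin{proof}
As $\rho\to0$, Taylor's formula gives
\begin{equation}
\label{lim}
R_\rho(y,t)\to\tfrac12\big(|\gamma'(s_0)|^2+\kappa\Delta Z(y)\big)t^2,
\end{equation}
uniformly in $y$ and for bounded $t$. Since $F\Delta\chi=0$, for $\tau>0$ we have
\[
\lim_{\rho\to0}\mathcal E_\rho(\tau\chi)=\frac\beta2\tau^r\|\Delta\chi\|_r^r
+\frac{\tau^2}{2}\int\big(|\gamma'(s_0)|^2+\kappa\Delta Z\big)\chi^2 .
\]
By \eqref{neg} this is negative for small $\tau$. Hence
$\limsup_{\rho\to0}m_\rho<0$.

If the lemma is false, there is a sequence $\rho\to0$ along which
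\[
\sup_\vartheta\|\Delta(w_\rho\circ O_\vartheta-w_\rho)\|_r\to0 .
\]
By Lemma~\ref{lem:loc}, a subsequence of $w_\rho$ converges to some $w\in X$,
weakly in $W^2_r$ and uniformly. Each $w\circ O_\vartheta-w$ is harmonic with
compact support, so $w$ is radial. The inequality
$\mathcal E_\rho(w_\rho)\le0$, with \eqref{D}, \eqref{R} and \eqref{apriori}, gives
\[
\int|F|^{r-2}|\Delta w_\rho|^2\le C\rho^{(b-a)(r-2)}\to0 .
\]
Thus $w$ is harmonic in $B_1$ and, being radial, is constant there. It follows
that $\int w^2\Delta Z=0$. From $D\ge0$ and \eqref{lim} we get, along the
subsequence,
\[
\liminf m_\rho\ge\tfrac12|\gamma'(s_0)|^2\|w\|_2^2\ge0,
\]
a contradiction.
\end{proof}

For $\rho\le\rho_0$, the rotations fixing $w_\rho$ form a proper closed, hence
finite, subgroup of $SO(2)$. So the orbit
$\mathcal O_\rho=\{w_\rho\circ O_\vartheta:\vartheta\in\mathbb R\}\subset X$ is
homeomorphic to a circle.

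\subsection{Construction of the Targets}

\begin{lemma}
\label{lem:glue}
There is $M$ with the following property. Let $B_{\Lambda\rho_k}(x_k)$ be
finitely or countably many disjoint discs in $\Omega_0$, with $\rho_k\le\rho_0$,
and put $Y_k(x)=(x-x_k)/\rho_k$. Then there are $f_0\in L^\infty(\Omega)$ and a
target $T$, with $\|T\|_\infty\le M$, such that
\begin{equation}
\label{family}
f_0-\sum_k\rho_k^b(\Delta w_k)\circ Y_k\in\mathcal S(T)
\qquad\text{for all choices }w_k\in\mathcal O_{\rho_k}.
\end{equation}
The target is continuous at every point near which the family of discs is finite.
\end{lemma}

\begin{proof}
Define
\[
v_0=s_0\Theta+\sum_k\rho_k^{a+2}\,V\circ Y_k,\qquad
z=z_0+\sum_k\rho_k^2\,Z\circ Y_k .
\]
The Laplacians of the summands are uniformly bounded and have disjoint supports.
Hence both series converge in $W^2_r(\Omega)\cap H^1_0(\Omega)$. Let
$f_0=-\Delta v_0$. Since $a(r-1)=2$ and $\Delta\Theta=0$ on $\Omega_0$, we have
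$z=q\beta|f_0|^{r-2}f_0$. With $\mathbf e_i$ the $i$-th unit vector, put
\[
T=\gamma(v_0)-\frac{\Delta z}{\gamma_i'(v_0)}\,\mathbf e_i .
\]
This target is bounded independently of the discs, and has the stated continuity.
For any $h\in L^r(\Omega)$, expanding the square in $j$ gives
\[
j(f_0+h)-j(f_0)=\int_\Omega\big(zh+\Delta z\,Gh\big)
+\int_\Omega\big(D(f_0,h)+R(v_0,\Delta z,Gh)\big).
\]
The first integral vanishes by Green's formula. Outside the discs we have
$v_0=s_0\Theta$ and $\Delta z=\Delta z_0$ almost everywhere, so the second
integrand is nonnegative there, by \eqref{R} and \eqref{s0}. On the $k$-th disc
write $Gh=\rho_k^{b+2}\,w\circ Y_k$ with $w\in W^2_r(B_\Lambda)$. As
$br=2(b+2)$, the integral over this disc is
$\rho_k^{br+2}\mathcal E_{\rho_k}(w)$. No boundary condition on $w$ is required
in Lemma~\ref{lem:loc}, and therefore
\[
j(f_0+h)-j(f_0)\ge\sum_k\rho_k^{br+2}m_{\rho_k}
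\qquad\text{for all }h\in L^r(\Omega).
\]
The series in \eqref{family} converges in $L^r(\Omega)$, uniformly in the choices,
because its terms have disjoint supports and $\sum_k\rho_k^{br+2}M_0<\infty$. For
the corresponding $h$ we have $Gh=\sum_k\rho_k^{b+2}w_k\circ Y_k$. Both $h$ and
$Gh$ vanish outside the discs, so equality holds in the last display.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take a square of side $\ell\le\rho_0$ in $\Omega_0$, and let $n$ be a perfect
square. Divide the square into $n$ equal squares, and use their inscribed discs
as cells, so that $\rho=\ell/(2\Lambda\sqrt n)$. We call this an
$(\ell,n)$-block.

Suppose that the family in Lemma~\ref{lem:glue} contains such a block. In each of
its cells we can choose either $w_\rho$ or $w_\rho\circ O_{\vartheta_\rho}$. By
Lemma~\ref{lem:sym}, two controls \eqref{family} that make opposite choices in at
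least $n/4$ cells are at distance in $L^r(\Omega)$ at least
\begin{equation}
\label{sep}
2\varepsilon(\ell,n):=c_*\rho^b\Big(\frac{n\rho^2}{4}\Big)^{1/r}
=c\,\ell^{\,b+2/r}n^{-1/(q-1)} .
\end{equation}
By Hoeffding's inequality, a Hamming ball of radius $n/4$ in $\{0,1\}^n$ has at
most $2^ne^{-n/8}$ points. A greedy choice thus gives at least $e^{n/8}$ words
differing pairwise in more than $n/4$ places. Since $(b+2/r)(q-1)=3-1/q$,
\begin{equation}
\label{block}
\mathcal H_\varepsilon(T)\ge\frac n8=c\,\ell^{\,3-1/q}\varepsilon(\ell,n)^{1-q}
\qquad\text{for }\varepsilon\le\varepsilon(\ell,n).
\end{equation}

To prove (i), fix $\ell$ and use a single block, with $n$ the largest perfect
square such that $\varepsilon\le\varepsilon(\ell,n)$. Then
$\varepsilon>\varepsilon(\ell,4n)$, so $\varepsilon(\ell,n)\le C\varepsilon$, and
\eqref{block} gives the claim.

To prove (ii), fix a small $\ell$ and place squares of sides
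$\ell_m=\ell m^{-2}$, $m\ge1$, next to each other in a row inside $\Omega_0$. They
accumulate at one point. Make the $m$-th square an $(\ell_m,n_m)$-block, and
write $\varepsilon_m=\varepsilon(\ell_m,n_m)$. By \eqref{block},
\[
\mathcal H_\varepsilon(T)\ge c\,m^{-6}\varepsilon_m^{1-q}
\qquad\text{for }\varepsilon\le\varepsilon_m .
\]
For even $m$ take $n_m=4^m$. Every small $\varepsilon$ lies in
$(\varepsilon_{m+2},\varepsilon_m]$ for some even $m$. Then
$\varepsilon_m\le C\varepsilon$ and $m\le C|\log\varepsilon|$, which proves the
first estimate. For odd $m$ take $n_m$ so large that $\varepsilon_m\le1/m$ and
$\omega(\varepsilon_m)\le m^{-7}$. Then
$\mathcal H_{\varepsilon_m}(T)\ge cm\,\omega(\varepsilon_m)\varepsilon_m^{1-q}$,
which proves the second.

Finally, \eqref{family} defines a map from the compact product
$\prod_k\mathcal O_{\rho_k}\cong(S^1)^{\mathbb N}$ to $\mathcal S(T)$. It is
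continuous by the uniform convergence of the series. It is injective because
$\Delta$ is injective on $X$. Hence it is a homeomorphism onto its image.
\end{proof}

\subsection{Finitely Many Measurements}

The best accuracy with which $n$ continuous measurements, possibly nonlinear and
adapted to the target, identify an optimal control is
\[
\alpha_n(T)=\inf_\mu\ \sup\big\{\|f_1-f_2\|_r:\ f_1,f_2\in\mathcal S(T),\
\mu(f_1)=\mu(f_2)\big\}.
\]
Here $\mu$ runs over the continuous maps from $L^r(\Omega)$ to $\mathbb R^n$. We
estimate this quantity using Weyl's law and the Borsuk--Ulam theorem.

\begin{theorem}
\label{thm:meas}
Assume {\rm(H1)}, {\rm(H3)}, $q>1$ and $0<\beta<\beta_*$, and let $M$ be the
constant of Lemma~\ref{lem:glue}. Then, for all $n\ge1$,
\[
c\,n^{-1/(q-1)}\le\sup_{\|T\|_\infty\le M}\alpha_n(T)\le C\,n^{-1/(q-1)} .
\]
\end{theorem}

\begin{proof}
Let $\mu(f)$ consist of the first $n$ coefficients of $f$ in an eigenbasis of the
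Dirichlet Laplacian. Suppose that $f_1,f_2\in\mathcal S(T)$ have the same
measurements, and put $h=f_1-f_2$. The $n$-th eigenvalue is at least $cn$, so
$\|Gh\|_2\le Cn^{-1}\|h\|_2$. As $T$ is bounded, \eqref{norm} and \eqref{diff} give
\[
\|h\|_r^r\le C\|Gh\|_2^2\le Cn^{-2}\|h\|_r^2 ,
\]
which is the upper bound.

For the lower bound, fix $\ell$ and use one $(\ell,N)$-block with
$2n\le N\le8n$. For $\xi\in[-1,1]^N$ let $f^\xi$ be the optimal control
\eqref{family} with $w_k=w_\rho\circ O_{(1+\xi_k)\vartheta_\rho/2}$. Let $\Sigma$
be the union of the $n$-dimensional faces of the cube. It is symmetric about the
origin, and it is $(n-1)$-connected, being the $n$-skeleton of a contractible
complex. Hence there is a continuous odd map $S^n\to\Sigma$: one extends
inductively from the equator to a hemisphere, and then by oddness
(cf.\ \cite[Section~5.3]{Mat}). By the Borsuk--Ulam theorem, for any continuous
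$\mu$ there is $\xi\in\Sigma$ with $\mu(f^\xi)=\mu(f^{-\xi})$. At least
$N-n\ge N/2$ coordinates of $\xi$ equal $\pm1$. By \eqref{sep},
$\|f^\xi-f^{-\xi}\|_r\ge c\,n^{-1/(q-1)}$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%

\section{Conclusion}
\label{sec:con}

Under (H1) and (H2), the optimal controls of the steady-state dead oil problem
form a compact set. It is finite dimensional for $1/2<q\le1$ and has entropy
$o(\varepsilon^{1-q})$ for $q>1$. Under (H3), and for $\beta<\beta_*$, no better
rate holds for all bounded targets, and the set can contain an infinite
dimensional torus. Taking $g=\varphi'$ gives $u=-p$, so the results also apply to
the scalar tracking problem for $-\dv(d(-p)\nabla p)=f$.

Two questions remain open here. Our targets with an infinite dimensional optimal
set have one point of discontinuity, and we have not determined what smooth
targets allow. We also do not know whether the restriction on $\beta$ is needed
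when $d$ and $g/\varphi'$ are both constant near zero.

%%%%%%%%%%%%%%%%%%%%%%

\begin{thebibliography}{99}

\bibitem{ADH}
A. Ahmad Ali, K. Deckelnick and M. Hinze,
Global minima for semilinear optimal control problems,
Comput. Optim. Appl. 65 (2016), 261--288.

\bibitem{Bernis}
F. Bernis,
Compactness of the support for some nonlinear elliptic problems of arbitrary
order in dimension $N$,
Comm. Partial Differential Equations 9 (1984), 271--312.

\bibitem{BS}
M. Sh. Birman and M. Z. Solomyak,
Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$,
Math. USSR-Sb. 2 (1967), 295--317.

\bibitem{CH}
C. Christof and D. Hafemeyer,
On the nonuniqueness and instability of solutions of tracking-type optimal
control problems,
Math. Control Relat. Fields 12 (2022), 421--431.

\bibitem{ET}
D. E. Edmunds and H. Triebel,
\emph{Function Spaces, Entropy Numbers, Differential Operators},
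Cambridge University Press, 1996.

\bibitem{EO}
M. A. Efendiev and M. \^Otani,
Infinite-dimensional attractors for parabolic equations with $p$-Laplacian in
heterogeneous medium,
Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 28 (2011), 565--582.

\bibitem{EZ}
M. Efendiev and S. Zelik,
Finite- and infinite-dimensional attractors for porous media equations,
Proc. London Math. Soc. 96 (2008), 51--77.

\bibitem{GT}
D. Gilbarg and N. S. Trudinger,
\emph{Elliptic Partial Differential Equations of Second Order},
Springer, 2001.

\bibitem{Kas}
P. O. Kasyanov,
Sharp entropy bounds for global attractors of evolution inclusions without
uniqueness, arXiv:2612.25671, 2026.

\bibitem{Mat}
J. Matou\v{s}ek,
\emph{Using the Borsuk--Ulam Theorem}, Springer, 2003.

\bibitem{Pighin}
D. Pighin,
Nonuniqueness of minimizers for semilinear optimal control problems,
J. Eur. Math. Soc. 25 (2023), 2127--2162.

\bibitem{SMT}
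M. R. Sidi Ammi, A. B. Malinowska and D. F. M. Torres,
Optimal control for a steady state dead oil isotherm problem,
Control Cybernet. (2013); arXiv:1304.6139.

\bibitem{ST1}
M. R. Sidi Ammi and D. F. M. Torres,
Existence and regularity of optimal solution for a dead oil isotherm problem,
arXiv:math/0608378.

\bibitem{ST2}
M. R. Sidi Ammi and D. F. M. Torres,
Necessary optimality conditions for a dead oil isotherm optimal control problem,
arXiv:math/0612376.

\bibitem{ST3}
M. R. Sidi Ammi and D. F. M. Torres,
Necessary optimality condition for a discrete dead oil isotherm optimal control
problem, arXiv:0801.4332.

\end{thebibliography}

\end{document}
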